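# Competing with the Best Learning-Rate Schedule in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-regularized-leader (FTRL) is usually run with a decreasing learning rate chosen to optimize a regret bound. On a given data sequence, another schedule may have far smaller regret. We ask whether one online algorithm can match the *actual* regret of every nonincreasing schedule, including schedules chosen after seeing the data. For the $\ell_2$ regularizer the answer is yes, on every bounded convex domain in every dimension. Our regret is at most $1+\varepsilon$ times that of any schedule $\eta_1\ge\dots\ge\eta_T$ with $\eta_1\le T$, plus $O_\varepsilon(1/\eta_T+\ln^3T)$. A term of order $1/\eta_T$ is already necessary against two constant schedules. For Hedge with $K$ experts, the analogous statement is false. The natural additive term $\ln K/\eta_T$ must be multiplied by at least $(\ln\ln K)^{3/2-o(1)}$, and a factor $O_\varepsilon((\ln\ln K)^2)$ suffices.

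## 1 Introduction

An online learner has to decide how strongly to regularize in each round. The usual rules, such as $\eta_t\propto1/\sqrt t$, AdaGrad [11, 16] and AdaHedge [10], minimize an upper bound on the regret. Such a bound can be loose on the observed data, so it says little about what another schedule would have achieved.

De Rooij, van Erven, Grünwald and Koolen [10, §6.1] asked for an algorithm that competes with the actual regret of the best *fixed* learning rate. In this paper we study this question for the class of *all nonincreasing schedules*. The class is infinite-dimensional, and it contains the output of every tuning rule that only lowers the rate. The resulting benchmark can be $O(1)$ when the fixed-rate benchmark is $\Omega(\sqrt T)$ (§3.1).

Our main contribution is to show that, for $\ell_2$ regularization, competing with this whole class costs no more than competing with two fixed rates, up to a constant factor and an additive polylogarithmic term (Theorems 6 and 8). No bound on the smallest learning rate has to be known (Theorem 7). For Hedge we show that an extra factor, unbounded in $K$, is unavoidable. We determine it up to its exponent, which lies between $3/2$ and $2$ (Theorems 6 and 9).

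The difference comes from the regularization path. An $\ell_2$-regularized solution confines the solution at any other regularization parameter to an explicit ball. The optimal objective value therefore has no sharp kinks as a function of the parameter. This lets us stabilize a dynamic program over schedules with one random parabola per octave. The entropic path can have sharp kinks, and our lower bound moves one of them along a random walk.

**Related works.** FlipFlop [10] and SMART [3] compete with follow-the-leader and with a worst-case bound at the same time. The closest result is by Koolen, van Erven and Grünwald [15]. Their algorithm is within a factor polylogarithmic in $K$ and $1/\eta$ of Hedge with the best fixed rate $\eta$ in a large range. It is faster than ours, but it covers neither schedules nor other regularizers.

We treat the choice of a schedule as a metrical task system on a line [4]. General methods for $n$ states lose a factor $O(\log^2n)$ [6, 8], and a factor $\Omega(\log n)$ is unavoidable in every metric space [5]. The constant in our $\ell_2$ result therefore needs the structure of the path.

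Our algorithm combines the work function [4] with follow-the-perturbed-leader [14], analyzed through multiplicative stability as in [1, 14]. Perturbing a work function by a random *linear* function gives the Steiner point used in convex body chasing [2, 17]. The ball in Lemma 1 is the one that Shibagaki, Suzuki, Karasuyama and Takeuchi [18] use to bound validation errors along a regularization path. The noise in Lemma 5(c) is a truncation of the binary tree mechanism [7, 12].

Our lower bound for Hedge chooses recursively between two routes, in the manner of Shor [19] and of Bubeck, Coester and Rabani [5]. Related shortcuts through Galton–Watson forests are studied in [9].

## 2 Problem Setup

Let $\mathcal W\subset\mathbb R^d$ be compact and convex. In round $t$ the learner picks a point of $\mathcal W$ and then observes a convex loss $f_t$. Write $F_t=f_1+\dots+f_t$ and $F_t^*=\min_{\mathcal W}F_t$. The regret $R_T$ is the learner's expected total loss minus $F_T^*$, where the expectation is over the learner's own randomness.

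For a regularizer $\psi:\mathcal W\to[0,1]$ with minimum zero and a parameter $\lambda>0$, define
$$w_t(\lambda)=\arg\min_{w\in\mathcal W}\,\{F_{t-1}(w)+\lambda\psi(w)\},\qquad h_t(\lambda)=f_t(w_t(\lambda)).$$
FTRL with the schedule $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_T)$ has regret
$$R_T(\boldsymbol\lambda)=\sum_{t\le T}h_t(\lambda_t)-F_T^*.$$
A nonincreasing learning rate corresponds to a nondecreasing $\boldsymbol\lambda$.

Fix $\varepsilon\in(0,1]$. We consider two settings, each with three constants $\lambda_{\min}$, $B_0$ and $\Lambda$.

* **The $\ell_2$ setting.** The domain contains $0$ and lies in the unit ball, the losses are 1-Lipschitz, and $\psi(w)=\|w\|^2/2$. The learning rate is $\eta=1/\lambda$, and the horizon $T\ge2$ is known. This covers dual averaging and repeated $\ell_2$-regularized empirical risk minimization. Put
$$\lambda_{\min}=1/T,\qquad B_0=\ln^3(2T),\qquad\Lambda=1.$$
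* **The Hedge setting.** The domain is the simplex on $K\ge2$ experts, and $f_t(w)=\langle\ell_t,w\rangle$ with $\ell_t\in[0,1]^K$. The regularizer is the relative entropy to the uniform distribution, divided by $\ln K$. The learning rate is $\eta=(\ln K)/\lambda$, and the horizon need not be known. Put
$$\lambda_{\min}=\ln K,\qquad B_0=2\ln K,\qquad\Lambda=\ln^2\big((4\ln K)/\varepsilon\big).$$

A schedule is *admissible* if $\lambda_{\min}\le\lambda_1\le\dots\le\lambda_T$. We study two problems. In the first, a number $B$ is given, and we want $R_T-(1+\varepsilon)R_T(\boldsymbol\lambda)$ to be small for all admissible schedules with $\lambda_T\le B$. In the second, no $B$ is given, and the bound should scale with the comparator's own $\lambda_T$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Regret as a function of the regularization parameter

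We first split the regret into a nonnegative cost for using a parameter and a cost for changing it. We then bound how these costs vary along the path.

### 3.1 Regret decomposition

Define
$$\delta_t(\lambda)=(F_t+\lambda\psi)(w_t(\lambda))-\min_{\mathcal W}(F_t+\lambda\psi),\qquad \Phi_t(\lambda)=\min_{\mathcal W}(F_t+\lambda\psi)-F_t^*.$$
For Hedge, $\delta_t$ is the mixability gap of [10]. In both settings,
$$0\le\delta_t(\lambda)\le f_t(w_t(\lambda))-f_t(w_{t+1}(\lambda))\le2.$$
The function $\Phi_t$ is nondecreasing and 1-Lipschitz, with $0\le\Phi_t(\lambda)\le\lambda$ and $\Phi_0=0$. The definitions give
$$h_t-(F_t^*-F_{t-1}^*)=\delta_t+\Phi_t-\Phi_{t-1}.\tag{1}$$

For an interval of rounds $I=\{a,\dots,b\}$, put
$$R_I(\boldsymbol\lambda)=\sum_{t\in I}\big(h_t(\lambda_t)-F_t^*+F_{t-1}^*\big),\qquad\Delta_I(\boldsymbol\lambda)=\sum_{t\in I}\delta_t(\lambda_t).$$
We use the subscript $T$ when $I=\{1,\dots,T\}$. Summing (1), with an arbitrary value of $\lambda_{b+1}$, yields
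$$R_I(\boldsymbol\lambda)=\Delta_I(\boldsymbol\lambda)+\sum_{t\in I}\big(\Phi_t(\lambda_t)-\Phi_t(\lambda_{t+1})\big)+\Phi_b(\lambda_{b+1})-\Phi_{a-1}(\lambda_a).\tag{2}$$
Taking $\lambda_{b+1}=\lambda_b$, every nondecreasing schedule satisfies
$$|R_I(\boldsymbol\lambda)-\Delta_I(\boldsymbol\lambda)|\le\lambda_b.\tag{3}$$

**Example (schedules versus fixed rates).** In the $\ell_2$ setting, let $\mathcal W$ be the triangle with vertices $0$, $p=(\frac14,\frac12)$ and $q=(\frac12,\frac12)$. Take $F_t(w)=-\langle\theta_t,w\rangle$, so that $w_t(\lambda)$ is the projection of $\theta_{t-1}/\lambda$ onto $\mathcal W$. Apart from $O(1)$ connecting steps, let $\theta_t$ alternate between $q$ and $2q$ in the first half of the game, and between $(0,4)$ and $(1,4)$ in the second half.

The schedule that uses $\lambda=1$ and then $\lambda=4$ rests at $q$ and then at $p$. It has $R_T(\boldsymbol\lambda)+\lambda_T=O(1)$. A fixed $\lambda\ge2$ adds $1/(2\lambda)$ to $\Delta_T$ per pair of rounds in the first half. A fixed $\lambda\le2$ adds $1/4$ per pair in the second half. By (2), every fixed $\lambda$ has $R_T(\lambda)+\lambda\ge\Delta_T(\lambda)+\lambda=\Omega(\sqrt T)$.

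### 3.2 Path bounds

**Lemma 1.** *In the $\ell_2$ setting, $|h_t(\lambda')-h_t(\lambda)|\le|\ln(\lambda'/\lambda)|$. Moreover, for every $t$ and $\lambda>0$ there is $g\in[0,1]$ such that*
$$\Phi_t(\lambda')\ge\Phi_t(\lambda)+g(\lambda'-\lambda)-\frac{(\lambda'-\lambda)^2}{\max\{\lambda,\lambda'\}}\qquad\text{for all }\lambda'>0.$$

**Lemma 2.** *In the Hedge setting, $h_t$ is 1-Lipschitz on $[\ln K,\infty)$. Moreover, $\delta_t(\lambda')\le(\lambda/\lambda')^{1+\ln K}\delta_t(\lambda)$ whenever $\lambda'\le\lambda$.*

Both lemmas are proved in Appendix A. An inequality like the last one was used in [15] to discretize the learning rate.

## 4 Algorithm

We describe one algorithm on a finite grid, and then apply it to the two problems of §2.

### 4.1 The perturbed work function

By (2), a change of parameter costs the learner an increment of $\Phi_t$. The learner therefore has to be stable only against the functions that can arise from a regularization path. The next definition makes this precise.

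**Definition 3.** Let $\mathcal F$ be a class of functions on a set $S\subset\mathbb R$. An *$(H,\varepsilon)$-perturbation* for $\mathcal F$ consists of:

* a linear family of functions $\gamma_z=\sum_{i\le m}z_i\varphi_i$ on $S$, indexed by $z\in\mathbb R^m$;
* a probability density $\rho$ and a function $\zeta\ge0$ on $\mathbb R^m$, with $\int\zeta\le\varepsilon$;
* a nondecreasing function $\Gamma:S\to[0,H]$.

They must satisfy two conditions.

* **(P1)** If $\rho(z)+\zeta(z)>0$, then $|\gamma_z(\lambda)-\gamma_z(\lambda')|\le|\Gamma(\lambda)-\Gamma(\lambda')|$ for all $\lambda,\lambda'\in S$.
* **(P2)** For each $\Psi\in\mathcal F$ and $\lambda\in S$ there is $v\in\mathbb R^m$ such that $\lambda$ minimizes $\Psi+\gamma_v$ on $S$, and
$$\rho(z+\alpha v)\ge\rho(z)-\alpha\zeta(z)\qquad\text{for all }z\in\mathbb R^m,\ \alpha\ge0.$$

> **Algorithm 1.** Input: a finite grid $S\subset(0,B]$, a perturbation, and a first round $a$.
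>
> 1. Draw $z\sim\rho$ and set $U_{a-1}=0$ on $S$.
> 2. In round $t\ge a$, choose $\hat\lambda_t\in\arg\min_S(U_{t-1}+\gamma_z)$ and play $w_t(\hat\lambda_t)$.
> 3. After observing $f_t$, set $U_t(\lambda)=\min_{\lambda'\in S}\{U_{t-1}(\lambda')+\delta_t(\lambda')+|\Gamma(\lambda)-\Gamma(\lambda')|\}$.

Each round requires $|S|$ regularized minimizations and two passes over $S$. By convexity, playing $\mathbb E_z\,w_t(\hat\lambda_t)$ instead gives a deterministic algorithm with the same guarantees.

**Theorem 4.** *Suppose that Algorithm 1 uses an $(H,\varepsilon)$-perturbation for a class containing every $h_t+\Phi_{t-1}$, and that the functions $\varphi_i$ separate the points of $S$. Then, for $I=\{a,\dots,b\}$ and every schedule $\boldsymbol\lambda$ with values in $S$,*
$$\mathbb E\,R_I(\hat{\boldsymbol\lambda})\le(1+\varepsilon)\Big(\Delta_I(\boldsymbol\lambda)+\sum_{t=a}^{b-1}|\Gamma(\lambda_{t+1})-\Gamma(\lambda_t)|+H\Big)+B.$$

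Appendix B contains the proof. For a nondecreasing schedule, the sum is at most $H$.

Multiplying the $\varphi_i$ and $\Gamma$ by $s>0$, and dividing $v$ and $\zeta$ by $s$, turns an $(H,\varepsilon)$-perturbation into an $(sH,\varepsilon/s)$-perturbation. Only the product of the two parameters matters. We say that $\mathcal F$ *admits price $P$* if it has a $(P/\varepsilon,\varepsilon)$-perturbation for every $\varepsilon>0$.

**Lemma 5.**

*(a) Prices are preserved by adding constants to the functions and by composing them with a nondecreasing map of the argument. Multiplying the functions by $s>0$ multiplies the price by $s$. If finitely many classes $\mathcal F_j$ admit prices $P_j$, then their sum admits price $(\sum_j\sqrt{P_j})^2$.*

*(b) Consider the functions $\Psi$ on $[a,2a]$ such that, for each $\lambda$, some $g\in[0,1]$ satisfies*
$$\Psi(\lambda')\ge\Psi(\lambda)+g(\lambda'-\lambda)-(\lambda'-\lambda)^2/a\qquad\text{for all }\lambda'\in[a,2a].$$
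*This class admits price $27a$.*

*(c) For $J\ge1$, the 1-Lipschitz functions on $2^J+1$ equally spaced points spanning a length $D$ admit price $8(J+1)^2D$. The corresponding $\varphi_i$ separate points.*

The constructions are in Appendix C. The price in (b) does not depend on the number of grid points, and Lemma 1 is what makes (b) applicable.

### 4.2 Problem 1: Schedules in a given range

**Theorem 6.** *In either setting, for every $B\ge B_0$ there is an algorithm such that, for all loss sequences and all admissible schedules with $\lambda_T\le B$,*
$$R_T\le(1+\varepsilon)R_T(\boldsymbol\lambda)+C\Lambda B/\varepsilon.$$

*Proof.* Cover $[\lambda_{\min},B]$ by finitely many octaves $O_j=[2^{-j-1}B,2^{-j}B]$, $j\ge0$, and let $\pi_j$ be the projection onto $O_j$. On their union, any function $\Psi$ equals $\sum_j\Psi\circ\pi_j$ plus a constant.

*The $\ell_2$ setting.* Let $S$ consist of $2^J+1$ points spanning $[\lambda_{\min},B]$, equally spaced in $\ln\lambda$, where $J=\lceil\log_2(T\ln(BT))\rceil$. By Lemmas 1 and 5(a,b), the functions $\Phi_{t-1}$ lie in a fixed class with price
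$$\Big(\sum_{j\ge0}\sqrt{27\cdot2^{-j-1}B}\Big)^2\le160B.$$
By Lemmas 1 and 5(a,c), the functions $h_t$ lie in a fixed class with price
$$8(J+1)^2\ln(BT)\le C\ln^3(BT)\le CB.$$

*The Hedge setting.* Shorten the lowest octave so that it starts at $\ln K$. Put $2^J+1$ equally spaced points in each octave, where $J=\lceil\log_2(2(1+\ln K)/\varepsilon)\rceil$. By Lemma 2, $h_t+\Phi_{t-1}$ is 2-Lipschitz. Applying Lemma 5(c) on each octave and then Lemma 5(a) gives the price $C(J+1)^2B$.

In both settings, then, $h_t+\Phi_{t-1}$ lies in a class with price $C\Lambda B$, and the $\varphi_i$ separate the grid points. By Theorem 4 there is $Q=C\Lambda\ge12$ such that every nondecreasing grid schedule $\boldsymbol\lambda'$ satisfies
$$\mathbb E\,R_I(\hat{\boldsymbol\lambda})\le(1+\varepsilon)\Delta_I(\boldsymbol\lambda')+QB/\varepsilon.\tag{4}$$

Round an admissible $\boldsymbol\lambda$ with values at most $B$ down to the grid. The result $\boldsymbol\lambda'$ is nondecreasing, and
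$$\Delta_I(\boldsymbol\lambda')\le(1+\varepsilon)\Delta_I(\boldsymbol\lambda)+3B.\tag{5}$$
In the $\ell_2$ setting, this follows from (3), because rounding changes $R_I$ by at most $1$ by Lemma 1. For Hedge it follows from Lemma 2, because $(1+2^{-J})^{1+\ln K}\le1+\varepsilon$.

Run the construction with $\varepsilon/3$ in place of $\varepsilon$, and combine (4), (5) and (3). ∎

The grid has $O(T\ln(BT))$ points in the $\ell_2$ setting. For Hedge it has $O(\varepsilon^{-1}\ln K)$ points per octave.

### 4.3 Problem 2: Schedules in an unknown range

**Theorem 7.** *In either setting there is an algorithm such that, for all loss sequences and all admissible schedules,*
$$R_T\le(1+\varepsilon)R_T(\boldsymbol\lambda)+C\Lambda(\lambda_T+B_0)/\varepsilon^2.$$

*Proof.* Work in phases $i=0,1,\dots$. Phase $i$ restarts Algorithm 1 with $B_i=2^iB_0$, without resetting the cumulative loss $F_t$. Let $m_i$ be the least value of $\Delta$, over the rounds played in phase $i$, among nondecreasing schedules on that phase's grid. The phase ends as soon as $m_i\ge QB_i/\varepsilon^2$. This time depends only on the losses. Since $\delta_t\le2$, we always have $m_i\le2QB_i/\varepsilon^2$.

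Let $m=\sum_im_i$. Every phase but the last is complete, so
$$Q\sum_iB_i\le QB_0+2\varepsilon^2m.$$
Summing (4) over the phases therefore gives
$$R_T\le(1+3\varepsilon)m+QB_0/\varepsilon.$$

Phases with $B_i<\lambda_T$ contribute at most $4Q\lambda_T/\varepsilon^2$ to $m$. Apply (5) to the other phases. As $Q\ge12$, we obtain
$$m\le(1+\varepsilon)\Delta_T(\boldsymbol\lambda)+3B_0+\varepsilon^2m/2+4Q\lambda_T/\varepsilon^2.$$
Hence $R_T\le(1+15\varepsilon)\Delta_T(\boldsymbol\lambda)+CQ(\lambda_T+B_0)/\varepsilon^2$. Run the construction with $\varepsilon/15$ and use (3). ∎

## 5 Lower bounds

For small $\varepsilon$, the $\ell_2$ bound of Theorem 6 is optimal in both $B$ and $\varepsilon$, even against two constant schedules.

**Theorem 8.** *There are constants $c,\varepsilon_0>0$ with the following property. Let $B\ge8$ and $\varepsilon\le\varepsilon_0$, and consider the $\ell_2$ setting with $\mathcal W=[-1,1]$. For some $T=O(B^2/\varepsilon^4)$, every algorithm has a loss sequence on which*
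$$R_T\ge(1+\varepsilon)\min\{R_T(B/2),R_T(B)\}+cB/\varepsilon.$$

For Hedge, $\Lambda$ cannot be replaced by a constant, however large a multiplicative factor is allowed.

**Theorem 9.** *For each $\kappa\ge1$ there are $c_\kappa>0$ and $K_\kappa$ with the following property. Let $K\ge K_\kappa$ and $B\ge4\ln K$. For some $T$, every algorithm in the Hedge setting has a loss sequence and a nondecreasing schedule in $[B/4,B]$ for which*
$$R_T\ge\kappa R_T(\boldsymbol\lambda)+c_\kappa B\Big(\frac{\ln\ln K}{\ln\ln\ln K}\Big)^{3/2}.$$

Since $B$ can be arbitrarily large, a further additive term depending only on $K$ does not help. The two theorems are proved in Appendices D and E.

## 6 Conclusions and future works

For $\ell_2$-regularized FTRL, one algorithm matches the actual regret of every admissible schedule. For a given range, its additive cost is dimension-free and optimal apart from the threshold $B_0=\ln^3(2T)$. For Hedge, the cost necessarily contains a power of $\ln\ln K$.

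We have not determined that power beyond the range $[3/2,2]$. We also do not know whether the polylogarithmic term in the $\ell_2$ setting is necessary, or whether $\varepsilon^{-2}$ in Theorem 7 can be improved to $\varepsilon^{-1}$.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $w$ and $w'$ minimize $F+\lambda\psi$ and $F+\lambda'\psi$, where $F$ is a cumulative loss. Their optimality conditions give
$$F(w')-F(w)+\lambda\langle w,w'-w\rangle\ge0,\qquad F(w)-F(w')+\lambda'\langle w',w-w'\rangle\ge0.$$
Adding them yields $\langle w'-(\lambda/\lambda')w,\;w'-w\rangle\le0$. Thus $w'$ lies in the ball whose diameter joins $w$ to $(\lambda/\lambda')w$, as in [18, Appendix A]. Using $\|w\|,\|w'\|\le1$ and symmetry,
$$\|w'-w\|\le\frac{|\lambda'-\lambda|}{\max\{\lambda,\lambda'\}}\le|\ln(\lambda'/\lambda)|.$$
With $F=F_{t-1}$, this proves the first claim.

With $F=F_t$, evaluating $F+\lambda\psi$ at $w'$ gives $\Phi_t(\lambda')-\Phi_t(\lambda)\ge(\lambda'-\lambda)\psi(w')$. Since $|\psi(w')-\psi(w)|\le\|w'-w\|$, the second claim holds with $g=\psi(w)$. ∎

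*Proof of Lemma 2.* For $L\in\mathbb R^K$, let $q^\eta_k\propto e^{-\eta L_k}$. The Gibbs variational principle gives $\langle q^\eta,L\rangle\le\min_kL_k+(\ln K)/\eta$. Therefore
$$\partial_\eta\ln q_k^\eta=\langle q^\eta,L\rangle-L_k\le(\ln K)/\eta.\tag{6}$$
The coordinates of $\partial_\eta q^\eta$ sum to zero, and their positive parts sum to at most $(\ln K)/\eta$. So $|\partial_\eta h_t|\le(\ln K)/\eta$, which means $|\partial_\lambda h_t|\le(\ln K)/\lambda$. This is the first claim.

Let $q^{\eta,r}$ be the weights for $L=\ell_1+\dots+\ell_{t-1}+r\ell_t$. Taylor's formula for $r\mapsto\min(F_{t-1}+rf_t+\lambda\psi)$ gives
$$\delta_t(\lambda)=\eta\int_0^1(1-r)\operatorname{Var}_{q^{\eta,r}}(\ell_t)\,dr.$$
For $\eta'\ge\eta$, (6) implies $q^{\eta',r}\le(\eta'/\eta)^{\ln K}q^{\eta,r}$ coordinatewise. Since $\operatorname{Var}_q(\ell)=\min_x\sum_kq_k(\ell_k-x)^2$, the variances satisfy the same inequality. The second claim follows. ∎

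## Appendix B. Proof of Theorem 4

For $U:S\to\mathbb R$, let $M_z(U)=\min_S(U+\gamma_z)$, and let $\lambda_z(U)$ be the smallest minimizer. For fixed $U$ the minimizer is almost surely unique, because the $\varphi_i$ separate points. A minimum of finitely many affine functions is piecewise affine, so for every $z$,
$$M_z(U+\delta_t)-M_z(U)=\int_0^1\delta_t\big(\lambda_z(U+r\delta_t)\big)\,dr.\tag{7}$$
Write $D_t(z)$ for this quantity at $U=U_{t-1}$. Note that the functions $U_t$ do not depend on $z$.

**The cost of the leader.** Suppose $\rho(z)+\zeta(z)>0$. By (P1) and the update rule, $M_z(U_t)=M_z(U_{t-1}+\delta_t)$. Since $U_t\le U_{t-1}+\delta_t$, it follows that $\hat\lambda_{t+1}=\lambda_z(U_{t-1}+\delta_t)$ almost surely. Hence, almost surely,
$$\delta_t(\hat\lambda_{t+1})\le D_t(z).\tag{8}$$
Let $A$ be the expression in large parentheses in Theorem 4. Unrolling the update along $\boldsymbol\lambda$ gives $U_b(\lambda_b)\le A-H$. By (P1), $\gamma_z$ varies by at most $H$. So whenever $\rho(z)+\zeta(z)>0$,
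$$\sum_{t\in I}D_t(z)=M_z(U_b)-M_z(0)\le A.\tag{9}$$

**Stability.** Put $\Psi_t=\delta_t+\Phi_t$. By (1), it differs from $h_t+\Phi_{t-1}$ by a constant, so (P2) applies to it. Fix $\lambda\in S$, and take the vector $v$ given by (P2).

If $\lambda_z(U)=\lambda$, then $\lambda_{z+\alpha v}(U+\alpha\Psi_t)=\lambda$, since the added function $\alpha(\Psi_t+\gamma_v)$ is also minimized at $\lambda$. Consequently,
$$\Pr\big[\lambda_z(U+\alpha\Psi_t)=\lambda\big]\ge\int_{\{\lambda_z(U)=\lambda\}}\rho(z+\alpha v)\,dz\ge\int_{\{\lambda_z(U)=\lambda\}}(\rho-\alpha\zeta)\,dz.$$
Take $U=U_{t-1}+r\delta_t$. Multiply by $\delta_t(\lambda)\ge0$, sum over $\lambda$, and integrate over $r\in[0,1]$. By (7),
$$\mathbb E\big[M_z(U_{t-1}+\delta_t+\alpha\Psi_t)-M_z(U_{t-1}+\alpha\Psi_t)\big]\ge\mathbb E\,D_t-\alpha\int\zeta D_t.$$
The two sides agree at $\alpha=0$. The minimizers are almost surely unique and the difference quotients are bounded, so we may compare right derivatives at $\alpha=0$. This gives
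$$\mathbb E\big[\Psi_t(\hat\lambda_t)-\Psi_t(\hat\lambda_{t+1})\big]\le\int\zeta D_t.\tag{10}$$

**Conclusion.** By (2) and $0\le\Phi_t\le B$ on $S$,
$$R_I(\hat{\boldsymbol\lambda})\le\sum_{t\in I}\big(\delta_t(\hat\lambda_{t+1})+\Psi_t(\hat\lambda_t)-\Psi_t(\hat\lambda_{t+1})\big)+B.$$
By (8), (9) and (10), the expectation is at most $A+A\int\zeta+B\le(1+\varepsilon)A+B$. ∎

## Appendix C. Proof of Lemma 5

**(a)** Only the statement about sums needs an argument. Give $\mathcal F_j$ a $(P_j/\varepsilon_j,\varepsilon_j)$-perturbation, where $\varepsilon_j=\varepsilon\sqrt{P_j}/\sum_i\sqrt{P_i}$. Concatenate the noise vectors, and likewise the vectors $v$. Add the functions $\gamma$, add the functions $\Gamma$, and set
$$\rho=\prod_j\rho_j,\qquad\zeta=\sum_j\zeta_j\prod_{i\ne j}\rho_i.$$
Property (P1) holds because each $\Gamma_j$ is nondecreasing. A point that minimizes every summand minimizes the sum, and $\prod_j(\rho_j-\alpha\zeta_j)_+\ge\rho-\alpha\zeta$. This gives (P2). Finally, $\int\zeta\le\varepsilon$ and $\sum_jP_j/\varepsilon_j=(\sum_j\sqrt{P_j})^2/\varepsilon$.

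**(b)** Take
$$\gamma_z(\lambda)=z_1\lambda+z_2\frac{(\lambda-a)^2}{a},\qquad\Gamma(\lambda)=3(\lambda-a),$$
$$\rho(z)=\tfrac34(1-\|z\|_\infty)_+,\qquad\zeta=\tfrac94\,\mathbf 1_{[-1,1]^2}.$$
For $z$ in the square, $\gamma_z$ is 3-Lipschitz on $[a,2a]$, so (P1) holds.

Given $\Psi$ and $\lambda$, choose $v=(-g-2(\lambda-a)/a,\;1)$. Then $\gamma_v(\lambda')$ equals $-g\lambda'+(\lambda'-\lambda)^2/a$ plus a constant, so $\lambda$ minimizes $\Psi+\gamma_v$. Since $\|v\|_\infty\le3$, the density inequality in (P2) holds. This is a $(3a,9)$-perturbation.

**(c)** By rescaling, take $S=\{0,\dots,2^J\}$, and put $n=J+1$. For each dyadic interval $E\subseteq[0,2^J]$ of length at least one, let $\varphi_E(\lambda)$ be the length of $E\cap[0,\lambda]$. The largest interval alone separates points.

Let $\mu$ be the density of independent standard Laplace variables $z_E$. Let $\sigma(z)$ be the Lipschitz constant of $\gamma_z$. Each of the $2^J$ slopes of $\gamma_z$ is a sum of $n$ of these variables. As $\mathbb E\,e^{z_E/2}=4/3$,
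$$\Pr_\mu[\sigma>3n]\le2^n(4/3)^ne^{-3n/2}\le1/2.$$
Put $\chi=\min\{1,(4n-\sigma)_+\}$, so that $Z=\int\mu\chi\ge1/2$. Define
$$\rho=\frac{\mu\chi}{Z},\qquad\zeta=\frac{\mu\,(n\chi+\mathbf 1[\chi>0])}{Z},\qquad\Gamma(\lambda)=4n\lambda.$$
Then (P1) holds, and $\int\zeta\le n+2\le2n$.

Given $\lambda$, partition $[0,\lambda]$ and $[\lambda,2^J]$ into maximal dyadic intervals. There are at most $n$ of these in total. Set $v_E=-1$ on those to the left of $\lambda$, $v_E=1$ on those to the right, and $v_E=0$ otherwise. Then $\gamma_v(\lambda')-\gamma_v(\lambda)=|\lambda'-\lambda|$, so $\lambda$ minimizes $\Psi+\gamma_v$ for every 1-Lipschitz $\Psi$.

Since $\|v\|_1\le n$ and $\sigma(v)=1$,
$$\rho(z+\alpha v)\ge e^{-\alpha n}\mu(z)(\chi(z)-\alpha)_+/Z\ge\rho(z)-\alpha\zeta(z).$$
This is a $(4n2^J,2n)$-perturbation. ∎

## Appendix D. Proof of Theorem 8

Let $\xi_t$ be independent uniform signs, let $X_t=\xi_1+\dots+\xi_t$, and take $f_t(w)=-\xi_tw$. Every online algorithm has expected regret $\mathbb E|X_T|\le\sqrt T$.

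Here $w_t(\lambda)$ is $X_{t-1}/\lambda$ clipped to $[-1,1]$. Hence
$$M=R_T(B)-R_T(B/2)=\sum_t\xi_t\,q(X_{t-1}),$$
where $|q|\le1$, $q$ vanishes outside $[-B,B]$, and $q\ge1/4$ on $[B/4,3B/4]$. Put $G=\sum_tq(X_{t-1})^2$.

For $T\ge B^2$, Stirling's formula gives $\mathbb E\,M^2=\mathbb E\,G\ge cB\sqrt T$. From any starting point, the expected time spent in $[-B,B]$ during $T$ steps is at most $CB\sqrt T$. The Markov property then gives $\mathbb E\,G^2\le CB^2T$. Burkholder's inequality $\mathbb E\,M^4\le C\,\mathbb E\,G^2$ and Hölder's inequality yield
$$\mathbb E|M|\ge\frac{(\mathbb E\,M^2)^{3/2}}{(\mathbb E\,M^4)^{1/2}}\ge2c_1\sqrt{B\sqrt T}$$
for an absolute constant $c_1>0$.

The smaller of the two regrets has mean $\mathbb E|X_T|-\frac12\mathbb E|M|$. Therefore
$$\mathbb E\big[R_T-(1+\varepsilon)\min\{R_T(B/2),R_T(B)\}\big]\ge c_1\sqrt{B\sqrt T}-\varepsilon\sqrt T.$$
Take $\varepsilon_0=c_1/2$ and $T=\lceil(c_1^2B/(4\varepsilon^2))^2\rceil$. ∎

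## Appendix E. Proof of Theorem 9

We first show that a nondecreasing sequence, chosen in hindsight, can avoid a random walk much better than a constant sequence can.

An *excursion* is a simple random walk started at $1$ and stopped at $0$. Concatenate $n$ independent excursions into a sequence $(x_t)$, and define
$$V(N,n)=\mathbb E\min_{1\le k_1\le k_2\le\dots\le N}\#\{t:x_t=k_t\},$$
where the $k_t$ are integers. An excursion visits each positive site twice in expectation, so $V(N,n)\le2n$.

A *portion above $y$* starts with a step from $y$ to $y+1$ and ends at the next visit to $y$. Let $Z_y$ count these portions, with $Z_0=n$. We use the following classical facts [13].

* Given the walk with the interiors of these portions erased, the portions are independent shifted excursions.
* The process $(Z_y)$ is a Galton–Watson process with offspring probabilities $2^{-j-1}$, $j\ge0$.
* An individual has descendants $s$ generations later with probability $1/(s+1)$, and their number is then geometric with mean $s+1$. This number therefore has mean $1$, variance $2s$, and fourth moment at most $Cs^3$ for $s\ge1$.

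**Proposition 10.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $m\ge2$ be an integer, and let $a>0$, $0\le b\le a/m^3$, $L\ge200m$ and $N_0\ge1$. Suppose that*
$$V(N,n)\le an+bn^2/N+LN\qquad\text{for all }n\ge0,\ N\ge N_0.\tag{11}$$
*Then (11) also holds with $(a,b,N_0)$ replaced by*
$$\big(a(1-m^{-2}),\ \ b+a/(c_0m^5),\ \ 6m^4N_0\big).$$

*Proof.* Let $N\ge6m^4N_0$. If $n\le100mN$, use $V\le2n\le LN$. If $n\ge c_0m^3N$, the new bound follows from the old one. So assume
$$100mN<n<c_0m^3N.$$

*Two routes.* Put $g=\lfloor N/(3m^2)\rfloor$ and $s=mg$. Then $N(1-m^{-2})\le3ms\le N$ and $s-g\ge N_0$. Split the excursions into $3m$ consecutive groups whose sizes $n_i$ differ by at most one. In particular, $n_i\ge n/(4m)\ge25N$.

A *route* assigns consecutive blocks of sites to the groups, starting at site 1. Within each group it uses the best nondecreasing sequence in the assigned block. We compare two routes.

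* The *low* route has block lengths $s-g$, $s$ and $s+g$ on the first, middle and last $m$ groups, respectively.
* The *high* route has block lengths $s+g$, $s$ and $s-g$.

Both produce nondecreasing sequences in $\{1,\dots,N\}$. Let $X_{\rm lo}$ and $X_{\rm hi}$ be their costs.

Let $Z_y^i$ count the portions above $y$ in group $i$. Condition on the walk with those portions erased. By (11), a block $(y,y+s_i]$ has conditional expected cost at most $aZ_y^i+b(Z_y^i)^2/s_i+Ls_i$. For either route, the expectations of these bounds sum to at most
$$an+LN+b\sum_i\frac{n_i^2+2Nn_i}{s_i}\le an+LN+\Big(1+\frac C{m^2}\Big)\frac{bn^2}N+Cbmn.$$
Here we used $\sum_i1/s_i\le(3m/s)(1+m^{-2})$ and $n_i\le(1+m^{-2})n/(3m)$. Since $b\le a/m^3$ and $n\le m^3N$, the right side is at most
$$an+bn^2/N+LN+Can/m^2.\tag{12}$$

*The gain from choosing.* In a middle group $i$, the two blocks have the form $(y_i,y_i+s]$ and $(y_i+2s,y_i+3s]$. Put
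$$Y_i=Z^i_{y_i+s},\qquad Y_i'=Z^i_{y_i+2s},\qquad\phi(y)=ay+by^2/s+Ls.$$
Obtain $\bar X_{\rm hi}$ from $X_{\rm hi}$ by replacing the cost of each middle group $i$ with $\phi(Y_i')$. Average over the portions above $y_i+2s$ in the middle groups. These portions do not affect $X_{\rm lo}$, so Jensen's inequality gives
$$V(N,n)\le\mathbb E\min\{X_{\rm lo},\bar X_{\rm hi}\}=\tfrac12\mathbb E(X_{\rm lo}+\bar X_{\rm hi})-\tfrac12\mathbb E|\bar X_{\rm hi}-X_{\rm lo}|.\tag{13}$$
The first term is bounded by (12).

For the second term, condition on everything except the interiors of the portions above $y_i+s$ in the middle groups. This fixes $X_{\rm lo}$ and the $Y_i$. The difference $\bar X_{\rm hi}-X_{\rm lo}$ is then a constant plus $\sum_i\phi(Y_i')$, and the $Y_i'$ are independent.

Let $Y_i''$ be conditionally independent copies of the $Y_i'$. We symmetrize, apply Khintchine's inequality, and use $|\phi(y)-\phi(y')|\ge a|y-y'|$ and convexity of the Euclidean norm. This gives
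$$\mathbb E|\bar X_{\rm hi}-X_{\rm lo}|\ge ca\,\mathbb E\Big(\sum_i(Y_i'-Y_i'')^2\Big)^{1/2}\ge ca\Big(\sum_i\big(\mathbb E|Y_i'-Y_i''|\big)^2\Big)^{1/2}.$$

By Chebyshev's inequality, $Y_i\ge n_i/2\ge s$ with probability at least $1/2$. Given such a value of $Y_i$, the difference $Y_i'-Y_i''$ has second moment $4sY_i$ and fourth moment at most $C(sY_i)^2$. Hölder's inequality gives $\mathbb E|Y_i'-Y_i''|\ge c\sqrt{sn_i}$.

The amount subtracted in (13) is therefore at least
$$ca\sqrt{sn}\ge\frac{c\,an}{\sqrt{c_0}\,m^2}.$$
None of the constants $c,C$ depends on $c_0$. For small enough $c_0$, this amount exceeds the last term of (12) by $an/m^2$. ∎

**Corollary 11.** *For every $\beta>0$ and all sufficiently large $N$, there is an integer $n\ge c_\beta N(\ln N/\ln\ln N)^{3/2}$ such that $\mathbb E\,V(N,Z_N)\le\beta n$ when $Z_0=n$. Here $c_\beta>0$ depends only on $\beta$.*

*Proof.* Let $m_0$ be the largest power of two with $m_0^2\ln(6m_0^4)\le\ln N$. Start from (11) with $a=2$, $b=0$, $L=200m_0$ and $N_0=1$. Run $q$ stages, with $m=m_0,m_0/2,\dots$, where $q$ depends only on $\beta$. In each stage, apply Proposition 10 exactly $\lfloor c_0m^2/4\rfloor$ times.

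Suppose a stage starts with $a=a_*$ and $b\le a_*/(8m^3)$. Throughout the stage, $a\ge a_*/2$ and $b\le3a_*/(8m^3)\le a/m^3$. So every application is valid, and the starting condition holds for the next stage. For large $N$, each stage multiplies $a$ by at most $e^{-c_0/8}$. There are at most $m_0^2$ applications in total, so the final $N_0$ is at most $N$.

Choose $q$ so that the final $a$ is at most $\beta/8$. Set $n=m^3N$, using the last value of $m$. Since $\mathbb E\,Z_N^2=n^2+2Nn$, for large $N$ we have
$$\mathbb E\,V(N,Z_N)\le4an+200m_0N\le\beta n.$$
Finally, $m=m_0/2^{q-1}$, and $m_0$ has order $(\ln N/\ln\ln N)^{1/2}$. ∎

*Proof of Theorem 9.* Put $N=\lfloor(\ln K)^{1/3}\rfloor$ and $u=\lfloor B/(3N)\rfloor$. For large $K$ we have $u\ge B/(4N)$. Take $n$ from Corollary 11 with $\beta=1/(4\kappa)$.

**The losses.** Let $X_t=\xi_1+\dots+\xi_t$ be a simple random walk. Expert 1 has loss $(1-\xi_t)/2$, and every other expert has loss $(1+\xi_t)/2$.

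A *long step* starts at a point $ju$ and ends when $X$ first reaches $(j\pm1)u$. The successive indices $j$ form a simple random walk, which we call the coarse walk. Let $\tau$ be the round in which its $n$-th positive excursion ends. All losses after $\tau$ are zero. Before $\tau$, the coarse walk visits each site $2n$ times in expectation.

**The learner.** Every algorithm has expected regret
$$\tfrac12\mathbb E|X_{\tau\wedge T}|=\tfrac12\mathbb E\,\#\{0\le t<\tau\wedge T:X_t=0\}.$$
A long step from $0$ visits $0$ exactly $u$ times in expectation. The expression therefore increases to $nu$ as $T\to\infty$. Fix $T$ so that it is at least $3nu/4$.

**The schedule.** Given the coarse walk up to $\tau$, choose a nondecreasing sequence in $\{N+1,\dots,2N\}$ that meets it as few times as possible. The expected number of meetings is $\mathbb E\,V(N,Z_N)\le\beta n$.

During a long step with chosen value $k$, use the learning rate $\eta=\ln(K-1)/(ku)$. For large $K$, the resulting $\boldsymbol\lambda$ is nondecreasing and lies in $[B/4,B]$. It also satisfies $1/\eta\le B/\ln K$ and $\eta u\ge1$.

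For this rate, the explicit form of Hedge gives
$$\delta_t=P(X_t)-P(X_{t-1})-\xi_tP'(X_{t-1}),\qquad P(x)=\frac{|x-ku|}2+\frac1\eta\ln\big(1+e^{-\eta|x-ku|}\big).$$
For fixed $k$, optional stopping shows that a long step from $ju$ adds to $\Delta$, in expectation,
$$\frac{P((j+1)u)+P((j-1)u)}2-P(ju)\le\frac u2\,\mathbf 1[j=k]+\frac B{\ln K}\,e^{-\operatorname{dist}(j,\,[N,2N+1])}.$$

Now condition on the whole coarse walk, which fixes the chosen values $k$. This affects a long step only through its direction, an event of probability $1/2$. Since $\delta_t\ge0$, the expected cost of the step at most doubles. Truncating at $T$ can only reduce the cost. Summing over the long steps gives
$$\mathbb E\,\Delta_T(\boldsymbol\lambda)\le\beta nu+CnNB/\ln K.$$

As $K\to\infty$, both the last term and $B$ are $o(nu)$, uniformly in $B$. By (3), for large $K$,
$$\mathbb E\big[R_T-\kappa R_T(\boldsymbol\lambda)\big]\ge\frac{nu}4\ge\frac{nB}{16N}.$$
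Some realization attains this value. The lower bound on $n$ in Corollary 11 completes the proof. ∎
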